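# A Short Convergence Proof for Power-based Kernel Selection in Conditional Independence Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

The kernel-based conditional independence test (KCI) is sensitive to its kernel parameters. Wang et al. [2025] choose them by maximizing the ratio of the statistic to its estimated standard deviation, and they prove a convergence rate for this ratio. Their proof combines an optimal-rate theorem for conditional mean embeddings with separate analyses of a U-statistic and its variance estimator. We give a short, self-contained proof of the same theorem, including its constants. The criterion evaluates the regressions only at the sample points, where the normal equation of ridge regression bounds their error directly. Its numerator and denominator are the mean and standard deviation of one vector, so the triangle inequality controls both. The only outside result used is McDiarmid's inequality. The proof needs no eigenvalue decay assumption, and with a different ridge parameter it gives the faster rate $n^{-1/4}$.

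## 1 Introduction

Conditional independence (CI) tests underlie much of causal discovery and feature selection. Given random variables $X$, $Y$ and $Z$, such a test asks whether any dependence between $X$ and $Y$ remains once $Z$ is known. KCI [Zhang et al., 2011] regresses kernel features of $X$ and $Y$ on $Z$ and measures the covariance of the residuals. The regression functions are called conditional mean embeddings (CMEs).

To select the kernels, Wang et al. [2025] maximize an empirical proxy for test power. Their main result, Theorem 3, says that this proxy approaches its population value at the rate $n^{-(\beta-1)/(2(\beta+p))}$. Here $\beta$ measures the smoothness of the CMEs and $p$ the eigenvalue decay of the regression kernel.

Their proof has two substantial parts. The first is the RKHS-norm learning rate of Li et al. [2022, Theorem 2], which they cite and which rests on the interpolation-space analysis of Fischer and Steinwart [2020]. The second, their Lemmas 5 and 6, bounds the regression error and the sampling error of both the statistic and its variance estimator. The variance estimator needs its own bounded-difference computation and a bias expansion over triples and quadruples of indices.

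**Contributions.** We replace each part with a short deterministic argument. First, convergence in RKHS norm is more than the theorem needs. The error at the sample points suffices, and one inner product with the normal equation bounds it (Lemma 4). Second, a single estimate for the vector of row means of the U-statistic controls both the numerator and the denominator (Lemma 3). Probability enters only through four averages of bounded i.i.d. variables. No learning-rate theorem, spectral calculation or U-statistic theory is used.

## 2 Preliminaries

### 2.1 Related Works

**Kernel selection.** Power-based criteria go back to Gretton et al. [2012], and Liu et al. [2020, Theorem 6] prove uniform convergence of such a criterion for two-sample tests. He et al. [2025] adapt that result to KCI. They hold the fitted CMEs fixed, so their limit still contains the regression error. For convergence to the criterion defined by the true CMEs, the only earlier proof we know is that of Wang et al. [2025]. Our last step, which splits the difference of two ratios, is the same as theirs.

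**Regression error at the sample points.** That residual-based CI tests can be analyzed through in-sample prediction errors is an insight of Shah and Peters [2020]. Lundborg et al. [2022] extend it to Hilbert-valued ridge regression and emphasize that in-sample bounds need weaker assumptions. Bergen et al. [2026] apply it to CMEs. These works use the idea to control the level of a test, and we borrow it for the power criterion. Lemma 4 is a form of the standard basic inequality for penalized least squares [van de Geer, 2000].

**U-statistics.** Estimating the variance of a U-statistic from its row means goes back to Sen [1960]. Bounding a standard deviation directly, rather than a variance, is familiar from Maurer and Pontil [2009]. Fernández and Rivera [2022] also replace U-statistic expansions by Hilbert space arguments, in their case to derive limit laws.

### 2.2 The KCI statistic and its power criterion

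Fix the kernel parameters $\omega$, which we omit from the notation. Let $s_i=(x_i,y_i,z_i)$, $1\le i\le n$, be i.i.d. copies of $(X,Y,Z)$, with $n\ge2$. Let $\phi_x,\phi_y,\phi_z$ be the feature maps in the statistic, and let $\phi_R$ be the feature map of the regression kernel on $Z$, which may equal $\phi_z$. All are measurable maps into separable Hilbert spaces. Operators carry the Hilbert–Schmidt norm and inner product. We identify $u\otimes v$ with the operator $w\mapsto\langle v,w\rangle u$, so that $\langle F,u\otimes v\rangle=\langle Fv,u\rangle$.

**Residuals.** The CME $\mu_{X|Z}(z)=\mathbb E[\phi_x(X)\mid Z=z]$ is estimated by kernel ridge regression:
$$
\hat\mu_{X|Z}(z)=\hat F_x\phi_R(z),\qquad 
\hat F_x=\arg\min_F\ \frac1n\sum_i\|\phi_x(x_i)-F\phi_R(z_i)\|^2+\lambda\|F\|^2. \tag{1}
$$
The true and fitted residuals are
$$
a(s)=\phi_x(x)-\mu_{X|Z}(z),\qquad \hat a(s)=\phi_x(x)-\hat\mu_{X|Z}(z).
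$$
Define $\hat F_y$, $b$ and $\hat b$ in the same way for $Y$. As in Algorithm 1 of Wang et al. [2025], the regressions and the criterion use the same sample. Appendix B shows that a separate regression sample may also be used.

**Criterion.** Following the decomposed form of KCI [Pogodin et al., 2024], put
$$
\psi(s)=\phi_z(z)\otimes a(s)\otimes b(s),\qquad \hat\psi(s)=\phi_z(z)\otimes\hat a(s)\otimes\hat b(s).
$$
A subscript $i$ on a function of $s$ denotes its value at $s_i$. The kernel of the U-statistic is $h(s,s')=\langle\psi(s),\psi(s')\rangle$, with fitted values $\hat h_{ij}=\langle\hat\psi_i,\hat\psi_j\rangle$. For independent copies $s,s'$, define
$$
\eta=\mathbb E\,h(s,s'),\qquad \sigma^2=\operatorname{Var}_s\big[\mathbb E_{s'}h(s,s')\big],
$$
$$
\hat\eta=\frac1{n(n-1)}\sum_{i\ne j}\hat h_{ij},\qquad 
\hat\sigma^2=\frac1n\sum_i\Big(\frac1{n-1}\sum_{j\ne i}\hat h_{ij}-\hat\eta\Big)^2 .
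$$
Wang et al. [2025] denote these by $C^2_{\mathrm{KCI},\omega}$, $\sigma^2_{1,\omega}$, $\hat C^2_{\mathrm{KCIu},\omega}$ and $\hat\sigma^2_{1,\omega}$. The selection criterion is $\hat\eta/\hat\sigma$, and its target is $\eta/\sigma$.

## 3 Row-mean representation of the power criterion

For a list $u=(u_1,\dots,u_n)$ of numbers or Hilbert space elements, write $\|u\|_n=(n^{-1}\sum_i\|u_i\|^2)^{1/2}$. This is a norm, and it dominates the norm of the average of the list. We identify a number with the corresponding constant list.

Set
$$
m=\mathbb E\,\psi(s),\qquad g(s)=\langle\psi(s),m\rangle,\qquad 
\hat m_i=\frac1{n-1}\sum_{j\ne i}\hat\psi_j,\qquad \hat g_i=\langle\hat\psi_i,\hat m_i\rangle .
$$
Then $g(s)=\mathbb E_{s'}h(s,s')$, and $\hat g_i$ is the mean of the off-diagonal entries in row $i$ of $(\hat h_{ij})$. Hence
$$
\eta=\mathbb E\,g,\qquad \sigma^2=\mathbb E(g-\eta)^2,\qquad 
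\hat\eta=\frac1n\sum_i\hat g_i,\qquad \hat\sigma=\|\hat g-\hat\eta\|_n. \tag{2}
$$
The $g_i$ are i.i.d. and have exactly the mean and standard deviation that we want to estimate. The task is therefore to show that $\|\hat g-g\|_n$ is small.

## 4 Theoretical Result

The assumptions of Wang et al. [2025] read as follows in our notation.

- **(Boundedness)** Each of $\|a\|^2,\|b\|^2,\|\hat a\|^2,\|\hat b\|^2$ is at most $\nu$. Also $\|\phi_z\|^2\le\nu_z$ and $\|\phi_R\|^2\le\kappa$, where $\kappa=\nu_z$ in their setting.
- **(EVD)** The eigenvalues of $C=\mathbb E[\phi_R(Z)\otimes\phi_R(Z)]$ satisfy $\mu_i\le c_\mu i^{-1/p}$, with $c_\mu>0$ and $0<p\le1$.
- **(SRC)** Both CMEs lie in $[\mathrm{HS}]^\beta$, with $1<\beta\le2$. That is, $\mu_{X|Z}(Z)=F_x\phi_R(Z)$ almost surely, where $F_x=G_xC^{(\beta-1)/2}$ for a Hilbert–Schmidt operator $G_x$, and likewise for $Y$.

Put $M=\nu_z\nu^2$ and $B=\max(\|F_x\|,\|F_y\|)$. Then $\psi$, $\hat\psi$, $m$ and $\hat m_i$ have norm at most $\sqrt M$. Consequently $|g|$, $|\eta|$, $|\hat\eta|$ and $\sigma$ are at most $M$.

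**Theorem 1** (Theorem 3 of Wang et al. [2025]). *Assume (Boundedness), (EVD) and (SRC). Let $\omega$ satisfy $\sigma\ge c>0$, and let $\lambda=\Theta(n^{-1/(\beta+p)})$. There is a constant $K>0$, independent of $n$ and $\delta$, such that for every $\delta\in(0,1)$ and all sufficiently large $n$, with probability at least $1-\delta$,*
$$
\Big|\frac{\hat\eta}{\hat\sigma}-\frac\eta\sigma\Big|\le C_1n^{-\frac{\beta-1}{2(\beta+p)}}+C_2n^{-\frac12},
$$
*where*
$$
C_1=\Big(\frac4c+\frac{64\nu_z^2\nu^4}{3c^3}\Big)\nu_z\nu\sqrt{\nu K}\,\ln\frac4\delta,\qquad 
C_2=\Big(\frac2c+\frac8{3c^3}\Big)\nu_z\nu^2\sqrt{2\ln\frac2\delta}.
$$

The original statement uses $\mathcal O$ notation and leaves two conditions to its proof. The choice of $\lambda$ is the one required by the theorem of Li et al. [2022] invoked there. The requirement that $n$ be large appears in Eq. 46 and Theorem 7 of Wang et al. [2025]. Some such requirement is unavoidable, since $\hat\sigma=0$ when $n=2$. Our threshold is explicit and is given in Eq. 7.

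We obtain Theorem 1 by substituting its value of $\lambda$ into the following bound.

**Theorem 2.** *Assume (Boundedness) and $\sigma\ge c>0$. Suppose that $\mu_{X|Z}(Z)=F_x\phi_R(Z)$ and $\mu_{Y|Z}(Z)=F_y\phi_R(Z)$ almost surely, with $\|F_x\|,\|F_y\|\le B$. For $\lambda>0$ and $\delta\in(0,1)$, put*
$$
t=\frac{1+\sqrt{2\ln(4/\delta)}}{\sqrt n},\qquad 
\rho=B\sqrt{\frac\lambda\nu}+t\sqrt{\frac\kappa\lambda},\qquad \varepsilon=\rho+t .
$$
*If $18M^2\varepsilon\le c^2$, then with probability at least $1-\delta$ we have $\hat\sigma\ge c/2$ and*
$$
\Big|\frac{\hat\eta}{\hat\sigma}-\frac\eta\sigma\Big|\le\Big(\frac4c+\frac{18M^2}{c^3}\Big)M\varepsilon. \tag{3}
$$

Both theorems are proved in Appendix A. The term $\rho$ accounts for the regressions and $t$ for sampling. Theorem 2 does not use (EVD), and from (SRC) it keeps only that $F_x$ and $F_y$ are Hilbert–Schmidt. The choice $\lambda=n^{-1/2}$ requires no knowledge of $\beta$ or $p$ and gives the rate $n^{-1/4}\sqrt{\ln(4/\delta)}$. This is faster than the rate in Theorem 1 for every admissible $\beta$ and $p$.

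## 5 Conclusion and Future Work

The convergence of the KCI power criterion follows from the normal equation, the triangle inequality and the concentration of four averages. Like the original theorem, our result concerns a fixed $\omega$, and a union bound extends it to a finite grid. Neither result covers regression kernels tuned by marginal likelihood on the same data, or the Type I error of the resulting test. Both are natural next questions.

# Appendices

- Appendix A proves Theorems 1 and 2, using two deterministic lemmas:
  - Appendix A.1 bounds the errors of $\hat\eta$ and $\hat\sigma$.
  - Appendix A.2 bounds the CME error at the sample points.
- Appendix B treats regressions fitted on a separate sample. It is not needed for Theorems 1 and 2.

## A Proof of Convergence Rate

**Four averages.** McDiarmid's inequality [McDiarmid, 1989] concerns a function $f$ of $n$ independent variables that changes by at most $d$ when any one variable is changed. It states that $\Pr(f>\mathbb Ef+u)\le\exp(-2u^2/(nd^2))$ for $u>0$.

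We use a standard consequence [Shawe-Taylor and Cristianini, 2004]. Let $W_1,\dots,W_n$ be i.i.d. in a separable Hilbert space with $\|W_i\|\le L$, and let $f=\|n^{-1}\sum_iW_i-\mathbb EW_1\|$. Independence gives $\mathbb Ef^2\le L^2/n$, so $\mathbb Ef\le L/\sqrt n$. Taking $d=2L/n$ shows that $f\le Lt$ with probability at least $1-\delta/4$.

Apply this to the four variables $a\otimes\phi_R$, $b\otimes\phi_R$, $\psi$ and $(g-\eta)^2$. The first two have mean zero because $\mathbb E[a\mid Z]=\mathbb E[b\mid Z]=0$. Write $\xi_x$, $\xi_y$ and $\bar\psi$ for the sample averages of the first three. With probability at least $1-\delta$,
$$
\|\xi_x\|,\|\xi_y\|\le\sqrt{\nu\kappa}\,t,\qquad 
\|\bar\psi-m\|\le\sqrt M\,t,\qquad 
\big|\|g-\eta\|_n^2-\sigma^2\big|\le4M^2t. \tag{4}
$$
The rest of this appendix is deterministic, so the dependence between the fitted regressions and the sample plays no role.

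**Proof of Theorem 2.** On the event in Eq. 4, Lemma 3 below gives
$$
|\hat\eta-\eta|\le4M\varepsilon,\qquad|\hat\sigma-\sigma|\le9M^2\varepsilon/c. \tag{5}
$$
The second bound is at most $c/2$ by hypothesis, so $\hat\sigma\ge c/2$. Therefore
$$
\Big|\frac{\hat\eta}{\hat\sigma}-\frac\eta\sigma\Big|
\le\frac{|\hat\eta-\eta|}{\sigma}+\frac{|\hat\eta|\,|\hat\sigma-\sigma|}{\sigma\hat\sigma}
\le\frac{4M\varepsilon}c+\frac{18M^3\varepsilon}{c^3}.\qquad\square
$$

**Proof of Theorem 1.** Let $r=\frac{\beta-1}{2(\beta+p)}$, and choose constants with $0<\ell_1\le\lambda n^{1/(\beta+p)}\le\ell_2$. Since $\beta-1\le1$ and $\beta-1\le\beta+p-1$,
$$
\sqrt\lambda\le\sqrt{\ell_2}\,n^{-r},\qquad (n\lambda)^{-1/2}\le\ell_1^{-1/2}n^{-r},\qquad n^{-1/2}\le n^{-r}.
$$
Moreover $\ln(4/\delta)\ge\ln4$, which implies both $1\le\ln(4/\delta)$ and $\sqrt n\,t\le2\ln(4/\delta)$. Hence
$$
\varepsilon\le\sqrt{K/\nu}\,\ln(4/\delta)\,n^{-r},\qquad\text{where }\ 
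\sqrt K=B\sqrt{\ell_2}+2\sqrt\nu\,\big(1+\sqrt{\kappa/\ell_1}\big). \tag{6}
$$
Theorem 2 thus applies as soon as
$$
n^r\ge18M^2c^{-2}\sqrt{K/\nu}\,\ln(4/\delta). \tag{7}
$$
Finally, $M\sqrt{K/\nu}=\nu_z\nu\sqrt{\nu K}$ and $18\le64/3$, so the right side of Eq. 3 is at most $C_1n^{-r}$. This proves the theorem, even without the term $C_2n^{-1/2}$. $\square$

### A.1 The convergence of $\hat\eta$ and $\hat\sigma$

**Lemma 3.** *Under the assumptions of Theorem 2, Eq. 4 implies Eq. 5.*

*Proof.* We have $\hat\psi-\psi=\phi_z\otimes\big[(\hat a-a)\otimes\hat b+a\otimes(\hat b-b)\big]$. By Lemma 4 below,
$$
\|\hat\psi-\psi\|_n\le\sqrt{\nu_z\nu}\,\big(\|\hat a-a\|_n+\|\hat b-b\|_n\big)\le2\sqrt M\rho .
$$
The average $\hat m_i$ differs from the full average $n^{-1}\sum_j\hat\psi_j$ by $(\hat m_i-\hat\psi_i)/n$. Since $2/n\le t$, it follows that for every $i$,
$$
\|\hat m_i-m\|\le\frac{2\sqrt M}n+\|\hat\psi-\psi\|_n+\|\bar\psi-m\|\le2\sqrt M(\rho+t).
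$$
Now $\hat g_i-g_i=\langle\hat\psi_i,\hat m_i-m\rangle+\langle\hat\psi_i-\psi_i,m\rangle$, so
$$
\|\hat g-g\|_n\le M(4\rho+2t).
$$

By Eq. 2, this one estimate yields both conclusions. The average of the $g_i$ is $\langle\bar\psi,m\rangle$ and $\eta=\langle m,m\rangle$, so
$$
|\hat\eta-\eta|\le\|\hat g-g\|_n+|\langle\bar\psi-m,m\rangle|\le M(4\rho+3t)\le4M\varepsilon .
$$
For $\hat\sigma=\|\hat g-\hat\eta\|_n$, use the triangle inequality together with $|u-\sigma|\le|u^2-\sigma^2|/\sigma$, valid for $u\ge0$:
$$
\begin{aligned}
|\hat\sigma-\sigma|&\le\|\hat g-g\|_n+|\hat\eta-\eta|+\big|\|g-\eta\|_n-\sigma\big|\\
&\le M(8\rho+5t)+\frac{4M^2t}\sigma\le\frac{9M^2\varepsilon}c .
\end{aligned}
$$
The last step uses $c\le\sigma\le M$. $\square$

### A.2 CME convergence at the sample points

**Lemma 4.** *Let $\Delta=\hat F_x-F_x$. Under the assumptions of Theorem 2, the bound on $\xi_x$ in Eq. 4 implies*
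$$
\|\hat a-a\|_n^2+\lambda\|\Delta\|^2\le\nu\rho^2 .
$$
*The same holds for $Y$.*

*Proof.* Denote the left side by $Q^2$, with $Q\ge0$. Setting the gradient in Eq. 1 to zero gives the normal equation
$$
\frac1n\sum_i\hat a_i\otimes\phi_R(z_i)=\lambda\hat F_x .
$$
Substitute $\hat a_i=a_i-\Delta\phi_R(z_i)$ and $\hat F_x=F_x+\Delta$, and take the inner product with $\Delta$. Since $\|\Delta\|\le Q/\sqrt\lambda$, we obtain
$$
Q^2=\langle\Delta,\ \xi_x-\lambda F_x\rangle\le\frac Q{\sqrt\lambda}\big(\sqrt{\nu\kappa}\,t+\lambda B\big)=Q\sqrt\nu\,\rho .\qquad\square
$$

## B Regressions Fitted on a Separate Sample

The argument of Wang et al. [2025] would also apply if, unlike in their algorithm, the regressions used different data from the criterion. We recover this variant by a standard comparison of covariance operators, in the manner of Caponnetto and De Vito [2007]. This is the only place where (EVD) is used.

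**Proposition 5.** *Suppose that Eq. 1 is solved on another i.i.d. sample $S'$ of size $n$ from the same distribution, and that the criterion is computed on $S=(s_i)$. Then Theorem 1 holds with $12K$ in place of $K$, for a possibly larger threshold on $n$.*

*Proof.* Put $T=C+\lambda I$ and $w=T^{-1/2}\phi_R(Z)$. Then $\|w\|^2\le\kappa/\lambda$ and
$$
\mathbb E\|w\|^2=\sum_i\frac{\mu_i}{\mu_i+\lambda}=\mathcal O(\lambda^{-p}).
$$
Indeed, for $p=1$ the bound $\kappa/\lambda$ suffices. For $p<1$, (EVD) bounds the sum by $\int_0^\infty\min(1,c_\mu u^{-1/p}/\lambda)\,du=(c_\mu/\lambda)^p/(1-p)$.

Let $\hat C_S$ and $\hat C_{S'}$ be the averages of $\phi_R\otimes\phi_R$ over the two samples. For either average $\hat C$,
$$
\mathbb E\big\|T^{-1/2}(\hat C-C)T^{-1/2}\big\|^2\le\frac{\mathbb E\|w\|^4}n
=\mathcal O\big(n^{-1}\lambda^{-1-p}\big)=\mathcal O\big(n^{-\frac{\beta-1}{\beta+p}}\big).
$$
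This tends to zero. By Markov's inequality, for large $n$ both norms are at most $1/2$ with probability at least $1-\delta/2$. In that case
$$
\hat C_S\preceq\tfrac32T\preceq3(\hat C_{S'}+\lambda I).
$$

Intersect this event with that of Eq. 4, taken with $\delta/2$ in place of $\delta$ and with $\xi_x,\xi_y$ computed from $S'$. Lemma 4 applied to $S'$ then bounds the error on $S$:
$$
\|\hat a-a\|_n^2=\operatorname{tr}(\Delta\hat C_S\Delta^*)\le3\operatorname{tr}\big(\Delta(\hat C_{S'}+\lambda I)\Delta^*\big)\le3\nu\rho^2 .
$$
The same bound holds for $\hat b-b$. The proofs of Lemma 3 and Theorem 2 now apply with $\sqrt3\rho$ in place of $\rho$. Since $\ln(8/\delta)\le2\ln(4/\delta)$, the bound in Eq. 6 grows by a factor of at most $2\sqrt3$, which replaces $K$ by $12K$. $\square$
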